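\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The memory of prices under scenario uncertainty: sharp worst-case bounds for mean-field games of stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field game of optimal stopping of Dumitrescu, Leutscher and Tankov, the common noise is driven by a hidden scenario and the equilibrium is indexed by the whole history of this noise. We ask how many states a recursively updated summary of the history must have. We consider $T$ dates in a fixed time interval, $n$ scenarios, and individual states which take at most $d$ values and are independent of the common noise. For a class of merit order markets with bounded rewards and a baseline supply whose slope is bounded below, the worst-case number of states needed to reproduce the equilibrium price with root mean square error $\eps$ is
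$$T^{(n-1)/2}\exp\Big(\Theta\Big(d\log\Big(1+\frac1{d\eps^2}\Big)\Big)\Big).$$
This holds for small $\eps$ and $T\ge\eps^{-2}$, with constants depending only on $n$ and on the bounds. Without any monotonicity, games with bounded continuous running rewards and slowly varying exogenous stopping rewards have $\eps$-equilibria using $O(T^{(n-1)/2})$ states, for a fixed accuracy and a fixed number of noise values. This exponent is also optimal. The upper bounds rest on a randomized rounding of the posterior, and the lower bounds on the weak type $(1,1)$ inequality for the heat equation.
\end{abstract}

\textbf{Key words}: Mean-field games, optimal stopping, common noise, scenario uncertainty, electricity market, finite memory\\

\textbf{MSC Classification}: 91A16, 91A55, 93E11

\section{Introduction}

Investors in power generation do not know which climate policy path they are on, and they find out gradually by watching the carbon price. Dumitrescu, Leutscher and Tankov \cite{dlt} describe this situation by a discrete time mean-field game (MFG) of optimal stopping. Conventional plants choose when to close, renewable projects choose when to enter, and the common noise $Z$ is a Markov chain only conditionally on an unobserved scenario. To recover a Markovian structure, they add to the state a process $U_t$ which records the path of $Z$ up to date $t$. Their linear programs have one block of variables for each path, so their size is in general exponential in the number of dates.

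The past matters in this model for two reasons. It determines what the agents believe about the scenario, and it determines which plants have been built or closed. We ask how much of $U_t$ is really needed, and which of these two reasons is the expensive one. We replace $U_t$ by a \emph{memory} $M_t$, computed from $M_{t-1}$ and the latest transition of $Z$ by a rule which may depend on the date and on the model. The number of values of $M_t$ is the \emph{width} of the memory.

Our main result, Theorem \ref{thm:market}, concerns a class of markets with bounded data which contains the electricity model of \cite{dlt}, under the assumption made there for uniqueness of the price. Suppose that there are $T$ dates, $n$ scenarios and at most $d$ individual states. Let $w$ be the worst-case width needed to write the equilibrium price as a function of $(t,Z_t,M_t)$, up to a root mean square error $\eps$. For small $\eps$ and $T\ge\eps^{-2}$, we prove that
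\begin{equation}\label{eq:intro}
\log w=\frac{n-1}{2}\log T+\Theta\Big(d\log\Big(1+\frac1{d\eps^2}\Big)\Big).
\end{equation}
The second term is $O(\eps^{-2})$, however many dates, individual states and noise values there are. If the scenario is announced, it becomes part of the noise, so that $n=1$ and the memory stays bounded as the time grid is refined. If it is hidden, each additional scenario multiplies the worst-case width by a factor of order $\sqrt T$, even when all producers are identical.

The exponent $(n-1)/2$ is not tied to the market structure. Theorem \ref{thm:general} gives the same exponent for approximate equilibria of games with an arbitrary bounded continuous interaction in the running reward, provided that the stopping reward is exogenous and varies slowly. The constant then depends on the number of noise values.

Two ideas produce this exponent. For the upper bound, we round the posterior at random and without bias, and regard each rounding as a fictitious signal about the scenario. On a suitable grid of mesh $\delta$, these signals carry a total information of order $T\delta^2$. For the lower bound, we follow the law of the best estimate of a random walk given the memory. It solves a heat equation whose source is the second derivative of a measure, and the mass of this measure is controlled by the variance which the memory has forgotten. The Calder\'on--Zygmund inequality then prevents the law from concentrating on few points.

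\paragraph{Literature review} The entry and exit model originates in \cite{adt}, without common noise. After \cite{dlt}, strong equilibria of stopping games were obtained in \cite{fp} for a noise generated by a countable partition, and \cite{dgt} constructs approximate equilibria of two-scale games from an effective game. In \cite{tw}, the interaction is by definition conditioned on the current value of the common noise. These works do not quantify the memory of the equilibrium.

Summarizing the history of aggregate shocks is common practice in macroeconomics \cite{ks} and in price decomposition methods \cite{bccg}, where the summary is chosen by the modeler. Multipliers which depend on the history of a common signal are studied in \cite{bz}, and quantization of the filter for a single stopping problem in \cite{prs}. We are not aware of earlier matching bounds on the size of such a summary in the presence of a hidden scenario. To compress the population we use the $O(1/N)$ gap between an aggregative problem with $N$ agents and its mean-field relaxation, an argument taken from Bonnans et al.\ \cite{blopw}. Reading a mean-preserving spread of beliefs as a signal is the splitting idea of \cite{am}. The first term of \eqref{eq:intro} has the form of Rissanen's redundancy bound \cite{ris}, although our parameter set is finite.

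Inference with finite memory is surveyed in \cite{bos}, which also recalls that a time-varying automaton can be derandomized by fixing its random inputs. The closest precedent for our lower bound is the work of Braverman, Garg and Woodruff \cite{bgw} on the coin problem. They show that computing the majority of $T$ random signs with high probability takes $\Omega(\log T)$ bits; see \cite{bgz} for biased coins and \cite{multi} for several passes and several streams. We follow \cite{bgw} in measuring progress by the conditional variance of the sum. These results determine the logarithm of the width up to a constant factor, which is not enough for \eqref{eq:intro}. For estimation with small mean square error, Theorem \ref{thm:count} gives the order of the width itself, in every fixed dimension. Sharp widths for worst-case inputs, a different problem, are obtained in \cite{wang}.

Section \ref{sec:general} treats general games and constructs the finite filter. Section \ref{sec:market} turns to the electricity market and proves \eqref{eq:intro}. The Appendix contains the lower bound for counting.

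\paragraph{Notation.} On a finite set $E$, we write $\mathcal P^{sub}(E)$ for the subprobability measures and $\langle\varphi,m\rangle=\sum_x\varphi(x)m(x)$. A kernel $\pi$ acts on measures by $m\pi$ and on functions by $\pi\varphi$. The Euclidean norm and the cardinality are both denoted by $|\cdot|$, and $d_{TV}(\PP,\QQ)=\sup_A|\PP(A)-\QQ(A)|$.

\section{Optimal stopping MFGs with a hidden scenario and finite memory}\label{sec:general}

\subsection{Probabilistic set-up}

We work in the setting of \cite[Section 2.5]{dlt}, with a finite individual state space. Let $I=\{0,\dots,T\}$ and let $E$ and $H$ be finite sets.
\begin{enumerate}[(1)]
\item The individual state $X$ is a Markov chain on $E$ with initial law $m^{\rm in}$ and kernels $\pi^X_t$.
\item The scenario $S$ takes values in $\mathcal S=\{0,\dots,n-1\}$ and has law $\Pi_0$. It is not observed.
\item The common noise $Z$ starts from a fixed $z_0\in H$. Given $S$, it is a Markov chain on $H$ with kernels $\pi^Z_t(S,z;z')$.
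\item $X$ is independent of $(S,Z)$.
\end{enumerate}
A process is called \emph{adapted} if its value at $t$ is a function of $(Z_0,\dots,Z_t)$. These functions are defined on all paths starting from $z_0$, including those of probability zero. We also write $\PP$ for the law of $Z$.

\begin{definition}[\textit{Memory}]
A memory is a process $M$, with $M_t$ in a finite set $\mathcal M_t$, such that $M_0$ is deterministic and
$$M_t=\phi_t(M_{t-1},Z_{t-1},Z_t),\qquad 1\le t\le T,$$
for some maps $\phi_t:\mathcal M_{t-1}\times H^2\to\mathcal M_t$. Its width is $\max_t|\mathcal M_t|$. A process is \emph{carried} by $M$ if its value at each date $t$ is a function of $(t,Z_t,M_t)$.
\end{definition}

The process $U$ of \cite{dlt} is a memory of width $|H|^T$, and it carries every adapted process.

\subsection{Linear programming formulation}

\begin{definition}[\textit{Flows}]
Let $\mathcal R$ be the set of pairs $(\mu,m)$ of adapted $\mathcal P^{sub}(E)$-valued processes such that
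$$\mu_0+m_0=m^{\rm in},\qquad \mu_t+m_t=m_{t-1}\pi_t^X\quad(1\le t\le T),\qquad m_T=0.$$
\end{definition}

This is the constraint of \cite{dlt}, tested against indicator functions. The measure $m_t$ describes the agents who continue at $t$, and $\mu_t$ those who stop. Each flow is generated by the randomized rule which stops in state $x$ at date $t$ with probability $\mu_t(x)/(\mu_t(x)+m_t(x))$, where $0/0=1$.

The dates subdivide a fixed time interval, so running rewards have weight $1/T$. Given $f_t:E\times H\times\mathcal P^{sub}(E)\to\R$ and $g_t:E\to\R$, set
\begin{equation}\label{eq:Gamma}
\Gamma[\bar m](\mu,m)=\E\Big[\frac1T\sum_{t<T}\langle f_t(\cdot,Z_t,\bar m_t),m_t\rangle+\sum_{t\le T}\langle g_t,\mu_t\rangle\Big].
\end{equation}

\begin{definition}[\textit{Approximate equilibrium}]
A flow $(\bar\mu,\bar m)$ is an $\eps$-equilibrium if $\Gamma[\bar m](\mu,m)\le\Gamma[\bar m](\bar\mu,\bar m)+\eps$ for all $(\mu,m)\in\mathcal R$. It is an equilibrium if this holds with $\eps=0$. We say that it is carried by $M$ if $\bar m$ is.
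\end{definition}

Deviations may use the whole history, even when the equilibrium is carried by a small memory.

\subsection{A finite filter for the scenario}

We first approximate the law of $Z$ by a Markov model with few states. For an integer $R\geq 1$, let $\Lambda_R$ be the set of probability vectors on $\mathcal S$ whose coordinates, with at most one exception, belong to $\{j^2/R^2:0\le j\le R\}$. Then
\begin{equation}\label{eq:grid}
|\Lambda_R|\le n(R+1)^{n-1}.
\end{equation}
The next result needs no assumption on the kernels $\pi^Z_t$.

\begin{proposition}\label{prop:filter}
Let $R_1,\dots,R_T\ge2n^2$ be integers. There exist a memory $\widehat\Pi$, with $\widehat\Pi_t\in\Lambda_{R_t}$ for $t\ge1$, and a law $\QQ$ for $Z$ such that $(Z,\widehat\Pi)$ is a Markov chain under $\QQ$ and
$$d_{TV}(\PP,\QQ)\le2\Big(n\sum_{t=1}^TR_t^{-2}\Big)^{1/2}.$$
\end{proposition}

\begin{proof}
\textit{Step 1. Rounding.} Let $a$ be a probability vector, let $s^*$ be the first index of a largest coordinate, and let $R\ge2n^2$. Independently for each $s\ne s^*$, round $a(s)$ without bias to one of its two neighbors in $\{j^2/R^2\}$, leaving grid points unchanged. Call the result $\hat a(s)$, and choose $\hat a(s^*)$ so that the sum is one. Each rounded coordinate moves by at most $2/R$, and $a(s^*)\ge1/n$, so $\hat a(s^*)\ge0$. Thus $\hat a\in\Lambda_R$ and $\E\hat a=a$. Moreover, $\hat a$ vanishes wherever $a$ does.

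If $s\ne s^*$ and $j^2\le R^2a(s)\le(j+1)^2$, then
$$\operatorname{Var}\hat a(s)=\Big(a(s)-\frac{j^2}{R^2}\Big)\Big(\frac{(j+1)^2}{R^2}-a(s)\Big)\le\frac{9a(s)}{4R^2}.$$
Indeed, the product is at most $a(s)/R^2$ for $j=0$, and at most $(2j+1)^2/(4R^4)\le9j^2/(4R^4)$ for $j\ge1$. By independence, $\operatorname{Var}\hat a(s^*)\le9/(4R^2)$. Using $\log u\le u-1$, we get
\begin{equation}\label{eq:chi}
\E\sum_s\hat a(s)\log\frac{\hat a(s)}{a(s)}\le\sum_{s:\,a(s)>0}\frac{\operatorname{Var}\hat a(s)}{a(s)}\le\frac{9(2n-1)}{4R^2}\le\frac{5n}{R^2}.
\end{equation}
We realize the rounding as $\hat a=\mathrm{rd}_R(a,\omega)$, with $\omega$ uniform on $[0,1]^n$.

\textit{Step 2. The filter.} Fix $\omega=(\omega_1,\dots,\omega_T)\in([0,1]^n)^T$. Set $\widehat\Pi_0=\Pi_0$ and
\begin{gather*}
\hat\pi_t(z)=\sum_s\widehat\Pi_{t-1}(s)\pi_t^Z(s,Z_{t-1};z),\\
\Pi'_t(s)=\frac{\widehat\Pi_{t-1}(s)\pi^Z_t(s,Z_{t-1};Z_t)}{\hat\pi_t(Z_t)},\qquad
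\widehat\Pi_t=\mathrm{rd}_{R_t}(\Pi'_t,\omega_t),
\end{gather*}
with $\Pi'_t=\Pi_0$ if the denominator vanishes. Then $\widehat\Pi$ is a memory. Let $\QQ^\omega$ give the weight $\prod_t\hat\pi_t(Z_t)$ to each path. Under $\QQ^\omega$, the process $(Z,\widehat\Pi)$ is a Markov chain.

\textit{Step 3. Choice of $\omega$.} Consider two laws $\overline\PP$ and $\overline\QQ$ for $(S,Z,\omega)$. With respect to counting measure in $(S,Z)$ and Lebesgue measure in $\omega$, their densities are
$$\Pi_0(S)\prod_t\pi^Z_t(S,Z_{t-1};Z_t)\qquad\text{and}\qquad\widehat\Pi_T(S)\prod_t\hat\pi_t(Z_t).$$
Where the second density is positive, backward induction shows that all $\widehat\Pi_t(S)$ and $\Pi'_t(S)$ are positive. Substituting $\hat\pi_t(Z_t)=\widehat\Pi_{t-1}(S)\pi_t^Z(S,Z_{t-1};Z_t)/\Pi'_t(S)$ gives, on that set,
$$\frac{d\overline\QQ}{d\overline\PP}=\prod_{t=1}^T\frac{\widehat\Pi_t(S)}{\Pi'_t(S)}.$$
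Under $\overline\QQ$, the variables can be drawn in the order $Z_1,\omega_1,\dots,Z_T,\omega_T,S$. Given the preceding ones, $Z_t$ has law $\hat\pi_t$, $\omega_t$ is uniform, and $S$ has law $\widehat\Pi_T$. The sequence $\widehat\Pi_0,\Pi'_1,\widehat\Pi_1,\dots,\widehat\Pi_T$ is then a martingale. Hence $\widehat\Pi_t$ is the conditional law of $S$ given $(Z_u,\omega_u)_{u\le t}$, and \eqref{eq:chi} yields
$$\E^{\overline\QQ}\log\frac{d\overline\QQ}{d\overline\PP}=\sum_t\E^{\overline\QQ}\sum_s\widehat\Pi_t(s)\log\frac{\widehat\Pi_t(s)}{\Pi'_t(s)}\le5n\sum_tR_t^{-2}.$$
Passing to the marginals in $(Z,\omega)$ and applying Pinsker's inequality,
$$\int d_{TV}(\PP,\QQ^\omega)\,d\omega\le d_{TV}(\overline\PP,\overline\QQ)\le\Big(\frac{5n}2\sum_tR_t^{-2}\Big)^{1/2}.$$
Therefore $\QQ=\QQ^\omega$ has the required property for some $\omega$.
\end{proof}

\subsection{Approximate equilibria with finite memory}

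\begin{assumption}\label{ass:general}
For some $L\ge1$ and all $t<T$:
\begin{enumerate}[(1)]
\item $f_t$ is continuous in the measure argument and $|f_t|\le L$.
\item $|\pi^X_{t+1}g_{t+1}-g_t|\le L/T$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}\leavevmode
\begin{enumerate}[(1)]
\item Under Assumption \ref{ass:general}, for each $\eps>0$ there is an $\eps$-equilibrium carried by a memory of width at most $CT^{(n-1)/2}$, where $C$ depends only on $(L,n,|H|,\eps)$.
\item For each $n\ge2$ there exist $\eps_1,c>0$ with the following property. For every $T$, there is a game satisfying Assumption \ref{ass:general}, with $L=1$, $|E|=1$ and $|H|\le2^{n-1}+n+3$, in which every memory carrying an $\eps_1$-equilibrium has width at least $cT^{(n-1)/2}$.
\end{enumerate}
\end{theorem}

Part (2) is proved at the end of Section \ref{sec:lower}.

\begin{proof}[Proof of part (1)]
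Every flow satisfies
$$\sum_{t\le T}\langle g_t,\mu_t\rangle=\langle g_0,m^{\rm in}\rangle+\sum_{t<T}\langle\pi^X_{t+1}g_{t+1}-g_t,m_t\rangle.$$
We may therefore assume that $g=0$ and $|f|\le2L$.

Let $K=\lceil4L/\eps\rceil$. Call \emph{review dates} the date $T$ and the multiples of $\lceil T/K\rceil$ in $I$, and list them as $0=t_0<\dots<t_{K'}=T$, where $K'\le K$. Postponing a stopping decision to the first review date at or after it delays it by at most $T/K$ dates. This changes the reward by at most $2L/K\le\eps/2$.

Let $\eta=\eps/(16L)$. Apply Proposition \ref{prop:filter} with $R_t=\max(2n^2,\lceil\sqrt{8nK}/\eta\rceil)$ at review dates and $R_t=\max(2n^2,\lceil\sqrt{8nT}/\eta\rceil)$ at the other dates. Then $d_{TV}(\PP,\QQ)\le\eta$. If $\Gamma^\QQ$ denotes \eqref{eq:Gamma} computed under $\QQ$, we have $|\Gamma-\Gamma^\QQ|\le4L\eta=\eps/4$.

Put $Y=(Z,\widehat\Pi)$ and $\overline Y_j=(Y_{t_0},\dots,Y_{t_j})$. Let $\mathcal R'$ be the set of flows which stop only at review dates and for which $\mu_{t_j}$ is a function of $\overline Y_j$. For these flows, $m_t$ is a function of $\overline Y_j$ when $t_j\le t<t_{j+1}$. The set $\mathcal R'$ is nonempty, convex and compact. The functional $\Gamma^\QQ$ is jointly continuous, and linear in $(\mu,m)$. By Kakutani's theorem, some $(\bar\mu,\bar m)\in\mathcal R'$ maximizes $\Gamma^\QQ[\bar m]$ over $\mathcal R'$.

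Consider now, under $\QQ$, an agent who faces $\bar m$, observes the whole history and may stop only at review dates. The value of this problem satisfies $v_{K'}=0$ and
$$v_j(x)=\max\Big\{0,\ \E^\QQ\Big[\frac1T\sum_{t_j\le t<t_{j+1}}f_t(X_t,Z_t,\bar m_t)+v_{j+1}(X_{t_{j+1}})\ \Big|\ X_{t_j}=x,\ Z_0,\dots,Z_{t_j}\Big]\Big\}.$$
Since $Y$ is Markov, backward induction shows that the conditional expectation is a function of $(x,\overline Y_j)$. Hence an optimal rule has its flow in $\mathcal R'$. It follows that $(\bar\mu,\bar m)$ is optimal under $\QQ$ among all flows which stop at review dates. It is thus $\eps/2$-optimal in $\mathcal R$ under $\QQ$, and $\eps$-optimal under $\PP$.

Finally, let $M_t=(\widehat\Pi_t,\overline Y_j)$, where $t_j$ is the last review date not after $t$. This is a memory which carries $\bar m$. By \eqref{eq:grid}, its first component takes $O(T^{(n-1)/2})$ values, and the number of values of its second component is bounded independently of $T$.
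\end{proof}

\section{Application to the electricity market}\label{sec:market}

When the agents interact through a market price, the dependence on $|H|$ can be removed, and the dependence on the accuracy can be identified.

\subsection{Model description}

Prices take values in a nonempty compact convex subset $\mathcal K$ of a Euclidean space. A \emph{market} consists of the processes of Section \ref{sec:general}, stopping rewards $g_t$, and functions $F_t:E\times H\times\mathcal K\to\R$ and $B_t:H\times\mathcal K\to\R$.

\begin{assumption}\label{ass:market}
For some $L\ge1$:
\begin{enumerate}[(1)]
\item $F_t(x,z,p)$ and $B_t(z,p)-|p|^2/(2L)$ are convex and continuously differentiable in $p$.
\item $|F_t|$, $|\nabla_pF_t|$, $|B_t|$ and $|g_t|$ are bounded by $L$.
\end{enumerate}
\end{assumption}

Define
$$\Psi_t(z,m,p)=B_t(z,p)+\langle F_t(\cdot,z,p),m\rangle,\qquad\Phi_t(z,m)=\min_{p\in\mathcal K}\Psi_t(z,m,p).$$
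The \emph{clearing price} $P_t(z,m)$ is the unique minimizer, and the running reward is $f_t(x,z,m)=F_t(x,z,P_t(z,m))$. Both are continuous in $m$, so an equilibrium exists by \cite[Section 2.3]{dlt}. The price of a flow is the process $P_t(Z_t,m_t)$. We measure price processes with the norm
$$\|p\|^2=\E\,\frac1T\sum_{t<T}|p_t|^2.$$

\paragraph{The merit order model.} The model of \cite[Section 3]{dlt} has this form, as we now check in the notation of that paper. Merge the two populations by taking the disjoint union $E=E_1\sqcup E_2$, with initial weights $I_C/\bar I$ and $I_R/\bar I$, where $\bar I=I_C+I_R$. Let $\mathcal K=[0,p_{max}]^2$, let $j$ range over the peak and off-peak periods, and put $e_t=T_0e^{-\rho tT_0/T}$. Set
\begin{align*}
F_t(x,z,p)&=\begin{cases}e_t\big(\sum_jc_jG(p_j-x-\tilde\beta z)-\kappa_C\big),&x\in E_1,\\ e_t\big(\kappa_R-x\sum_jc_jp_j\big),&x\in E_2,\end{cases}\\
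B_t(z,p)&=\frac{e_t}{\bar I}\sum_jc_j\Big(\int_0^{p_j}S^b(u)\,du+p_j\big((I_R^b+I_R)\E R_t-D_t^j(z)\big)\Big).
\end{align*}
Here $G$ is the convex profit function of a conventional plant, $G'$ is its utilization rate, $S^b$ is the baseline supply and $R_t$ is the renewable capacity factor. The derivative $\partial_{p_j}\Psi_t$ equals $e_tc_j/\bar I$ times the excess of supply over demand. Thus $P_t$ is the capped merit order price. Assumption \ref{ass:market} holds when the slope of $S^b$ is bounded below by a positive constant, as in the uniqueness result of \cite{dlt}. The constant $L$ depends on the economic parameters and on the maximal demand, but not on $T$, on the grids or on the transition kernels.

\paragraph{Stability of the price.} By strong convexity,
\begin{equation}\label{eq:strong}
\Psi_t(z,m,p)\ge\Phi_t(z,m)+\frac1{2L}|p-P_t(z,m)|^2,\qquad p\in\mathcal K.
\end{equation}
For an adapted price process $p$, let
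$$\mathcal L(p;\mu,m)=\E\Big[\frac1T\sum_{t<T}\Psi_t(Z_t,m_t,p_t)+\sum_{t\le T}\langle g_t,\mu_t\rangle\Big].$$
If $p$ is the price of $\bar m$, then $\mathcal L(p;\cdot)$ and $\Gamma[\bar m]$ differ by a constant. Fix an equilibrium $(\mu^\star,m^\star)$, with price $P^\star$. The following lemma is a quantitative form of the uniqueness of the price in \cite{adt,dlt}.

\begin{lemma}\label{lem:stab}
The price $p$ of any $\eps$-equilibrium $(\mu,m)$ satisfies $\|p-P^\star\|^2\le L\eps$. In particular, all equilibria have the same price almost surely.
\end{lemma}

\begin{proof}
Put $\Delta=\|p-P^\star\|^2/(2L)$. Alternating \eqref{eq:strong} with the two equilibrium conditions,
\begin{align*}
\mathcal L(p;\mu^\star,m^\star)&\ge\mathcal L(P^\star;\mu^\star,m^\star)+\Delta\ge\mathcal L(P^\star;\mu,m)+\Delta\\
&\ge\mathcal L(p;\mu,m)+2\Delta\ge\mathcal L(p;\mu^\star,m^\star)-\eps+2\Delta.\qedhere
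\end{align*}
\end{proof}

\subsection{The memory of the equilibrium price}

\begin{definition}
Let $w_{L,n}(T,d,\eps)$ be the smallest integer $w$ with the following property. In every market with horizon $T$, $n$ scenarios and $|E|\le d$ which satisfies Assumption \ref{ass:market} with constant $L$, some memory of width at most $w$ carries a process $\widehat P$ with $\|\widehat P-P^\star\|\le\eps$. No bound on $|H|$ is imposed.
\end{definition}

Set
$$h(d,\eps)=d\log\Big(1+\frac1{d\eps^2}\Big).$$
This function increases with $d$, and $\log(1+\eps^{-2})\le h(d,\eps)\le\eps^{-2}$.

\begin{theorem}\label{thm:market}
Let $L\ge1$ and $n\ge1$. There exist $c,\eps_0>0$ depending only on $n$, and $C$ depending only on $(L,n)$, such that
$$T^{(n-1)/2}e^{c\,h(d,\eps)}\le w_{L,n}(T,d,\eps)\le T^{(n-1)/2}e^{C\,h(d,\eps)}$$
for all $d\ge1$, $0<\eps\le\eps_0$ and $T\ge\eps^{-2}$. The upper bound holds for all $T\ge1$ and $0<\eps\le1$.
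\end{theorem}

\begin{proof}[Proof of the upper bound]
The memory will consist of the finite filter and of the state of $N$ fictitious producers run by a planner. Set
$$N=\lceil2L^4/\eps^2\rceil,\qquad\eta=\eps^2/(48L^2),\qquad R=\max\big(2n^2,\lceil2\sqrt{nT}/\eta\rceil\big).$$
Let $\widehat\Pi$ and $\QQ$ be given by Proposition \ref{prop:filter} with $R_t=R$, so that $d_{TV}(\PP,\QQ)\le\eta$. Put $v^\star=\mathcal L(P^\star;\mu^\star,m^\star)$.

\textit{Step 1. The planner's problem.} Start $N$ independent particles from $m^{\rm in}$. Let $\nu_t^-(x)$ be the number of surviving particles which arrive in state $x$ at date $t$. A \emph{policy} chooses the numbers $\nu_t(x)\le\nu^-_t(x)$ of particles which continue, with $\nu_T=0$. This choice may be randomized and may depend on the noise and the counts observed up to $t$. The particles which continue move independently according to $\pi^X_{t+1}$. The planner receives
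$$\mathcal J=\frac1T\sum_{t<T}\Phi_t(Z_t,\nu_t/N)+\sum_{t\le T}\langle g_t,(\nu_t^--\nu_t)/N\rangle,\qquad|\mathcal J|\le3L.$$
Write $\widehat P_t=P_t(Z_t,\nu_t/N)$. For any policy, the conditional expectations of $(\nu^--\nu)/N$ and $\nu/N$ given $Z$ form a flow $(\mu,m)\in\mathcal R$. Since $\Psi_t$ is affine in the measure and $P^\star$ is adapted, \eqref{eq:strong} gives
\begin{equation}\label{eq:plannerup}
\E\mathcal J+\frac1{2L}\|\widehat P-P^\star\|^2\le\mathcal L(P^\star;\mu,m)\le v^\star.
\end{equation}
Here the norm also averages over the particles.

\textit{Step 2. A good policy.} Let $\bar p=P_t(z,\bar m)$, so that $\nabla_p\Psi_t(z,\bar m,\bar p)\cdot(p-\bar p)\ge0$ on $\mathcal K$. By strong convexity, for any $m$,
$$\Psi_t(z,m,p)\ge\Psi_t(z,m,\bar p)+\langle\nabla_pF_t(\cdot,z,\bar p),m-\bar m\rangle\cdot(p-\bar p)+\frac{|p-\bar p|^2}{2L}.$$
Minimizing over $p$,
\begin{equation}\label{eq:smooth}
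\Phi_t(z,m)\ge\Psi_t(z,m,\bar p)-\frac L2\big|\langle\nabla_pF_t(\cdot,z,\bar p),m-\bar m\rangle\big|^2.
\end{equation}
Let each particle independently follow the randomized rule which generates $(\mu^\star,m^\star)$. Given $Z$, the particles are i.i.d.\ and $\nu_t/N$ has mean $m_t^\star$. With $m=\nu_t/N$ and $\bar m=m_t^\star$, the square in \eqref{eq:smooth} has expectation at most $L^2/N$. This policy therefore achieves $\E\mathcal J\ge v^\star-L^3/(2N)$.

\textit{Step 3. A Markov policy.} Under $\QQ$, the planner faces a finite Markov decision problem with state $(Z_t,\widehat\Pi_t,\nu^-_t)$. Dynamic programming gives a deterministic policy $\nu_t=\psi_t(Z_t,\widehat\Pi_t,\nu_t^-)$ which is optimal among all policies. For a fixed policy, the conditional law of the counts given $Z$ is the same under $\PP$ and $\QQ$. The two expectations of $\mathcal J$ thus differ by at most $6L\eta$. By Step 2, the policy $\psi$ achieves at least $v^\star-L^3/(2N)-12L\eta$ under $\PP$. For this policy, \eqref{eq:plannerup} gives
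\begin{equation}\label{eq:err}
\|\widehat P-P^\star\|^2\le L^4/N+24L^2\eta\le\eps^2.
\end{equation}

\textit{Step 4. Fixing the trajectories.} Let $X^1,\dots,X^N$ be independent copies of $X$, independent of $(S,Z)$, and let $\bar\nu_t(x)=|\{i:X_t^i=x\}|$. We realize the counts as follows. Start from $\nu^-_0=\bar\nu_0$. Once $\nu_t$ is chosen, select for each $x$ the $\nu_t(x)$ smallest indices $i$ with $X^i_t=x$. Let $\nu^-_{t+1}$ count the positions $X^i_{t+1}$ of the selected indices. By induction, $\nu_t\le\nu^-_t\le\bar\nu_t$, so the selection is always possible. By the Markov property, the counts have the law described in Step 1.

By independence and \eqref{eq:err}, there is a realization of $(X^1,\dots,X^N)$ for which the squared error, averaged over $Z$ alone, is at most $\eps^2$. Fix it. Then $M_t=(\widehat\Pi_t,\nu_t)$ is a memory which carries $\widehat P$. By the inequality of arithmetic and geometric means, its width is at most
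$$|\Lambda_R|\max_t\prod_{x\in E}(1+\bar\nu_t(x))\le n(R+1)^{n-1}(1+N/d)^d.$$
Since $N\le3L^4/\eps^2$, the last factor is at most $e^{3L^4h(d,\eps)}$. The remaining factor is at most $C'T^{(n-1)/2}\eps^{-2(n-1)}$, where $C'$ depends on $(L,n)$. We conclude using $e^{h(d,\eps)}\ge1+\eps^{-2}$.
\end{proof}

\subsection{A market which needs a large memory}\label{sec:lower}

We construct a market with two investment booms. The entries made in the first boom record a piece of news which the noise then forgets. Those made in the second boom record the posterior formed from a long sequence of weak signals. To reproduce the price, a memory must keep the news while it processes the signals.

\paragraph{Dates and producers.} Put $k=n-1$. Let $T\ge21$, and let $\ell$ be the largest power of two with $5\ell\le T-1$. Then $\ell\ge4$ and $\ell\ge T/10$. Divide the last $5\ell$ dates of $\{0,\dots,T-1\}$ into consecutive intervals $I_1,\dots,I_5$ of length $\ell$, and let $\tau_j$ be the first date of $I_j$.

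There are only renewable projects. Their type $x\in E=\{1,\dots,d'\}$, where $d'<\ell$, is uniformly distributed and constant in time. Type $x$ has capacity factor $r_t(x)$. If $d'=1$, take $r\equiv1/2$. Otherwise, take distinct nonconstant rows $\chi_x$ of the Walsh--Hadamard matrix of order $\ell$, and let $r_t(x)$ run through the entries of $(2+\chi_x)/4$ on $I_1$, and again on $I_3$. At the other dates, $r_t(x)=1/2$. In both cases $1/4\le r\le3/4$, and
\begin{equation}\label{eq:gram}
\frac1\ell\sum_{t\in I_1}r_t(x)=\frac12,\qquad\frac1\ell\sum_{t\in I_3}\Big(\sum_xu_xr_t(x)\Big)^2\ge\frac{|u|^2}{16},\quad u\in\R^{d'}.
\end{equation}
For $\theta\in[0,1/2]^{d'}$, let $s_t(\theta)=\frac1{d'}\sum_x\theta_xr_t(x)$. This is the output when a fraction $\theta_x$ of each type has entered.

\paragraph{Common noise and demand.} The scenario is uniform on $\{0,\dots,k\}$. Given $S$, the signals $\zeta_t\in\{-1,1\}^k$, $t\in I_2$, are independent and have independent coordinates, with
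$$\E[\zeta^i_t\mid S]=\ell^{-1/2}\one_{S=i}.$$
Let $\Pi$ be the conditional law of $S$ given all these signals. Let $\theta$ be uniform on a nonempty finite set $\mathcal C\subset[0,1/2]^{d'}$, and let $\iota$ be uniform on $\{1,\dots,k\}$. The variables $\theta$, $\iota$ and $(S,\zeta)$ are independent. If $k=0$, the signals are trivial and we take $\iota=0$. The noise and the demand are given by the following table, in which $*$ is a fixed symbol. The last row is justified in Lemma \ref{lem:example}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccccc}
 & $t<\tau_1$ & $I_1$ & $I_2$ & $I_3$ & $I_4$ & $I_5$\\\hline
$Z_t$ & $*$ & $\theta$ & $\zeta_t$ & $*$ & $\iota$ & $\one_{S=\iota}$\\
$D_t(Z_t)$ & $0$ & $5+2s_t(\theta)$ & $0$ & $1$ & $3$ & $\frac32+\frac12Z_t$\\
$P^\star_t$ & $0$ & $5+s_t(\theta)$ & $0$ & $1-s_t(\theta)$ & $\frac{11}4-\frac14\Pi(\iota)$ & $\frac54+\frac12Z_t-\frac14\Pi(\iota)$
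\end{tabular}
\end{center}
We set $Z_T=*$. Given $S$, the process $Z$ is a Markov chain.

\paragraph{Rewards.} Take $\mathcal K=[0,6]$, $g=0$ and
$$F_t(x,z,p)=1-p\,r_t(x),\qquad B_t(z,p)=\frac{p^2}2+p\Big(\frac1{d'}\sum_xr_t(x)-D_t(z)\Big).$$
This is a merit order market with baseline supply $S^b(p)=p$ and unit operating cost. The clearing price is the demand minus the renewable output, projected on $[0,6]$. After dividing prices by $6$, and $F$ and $B$ by $36$, Assumption \ref{ass:market} holds with $L=1$. We keep the original units in the next two statements.

\begin{lemma}\label{lem:example}
The equilibrium price is the one given in the table.
\end{lemma}

\begin{proof}
Let a fraction $\theta_x$ of type $x$ enter at $\tau_1$. The mass which has entered is then at most $1/2$. At $\tau_4$, let a common fraction of the remaining projects enter, so that this mass becomes $(1+\Pi(\iota))/2$. The other projects wait until $T$. This flow is adapted, and its price $P$ is the one in the table.

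Put $a_t(x)=P_tr_t(x)-1$ and $\mathcal G_t(x)=\E[\sum_{t\le u<T}a_u(x)\mid Z_0,\dots,Z_t]$. Against $P$, the reward of a flow $(\mu,m)$ is a constant plus $T^{-1}\E\sum_t\langle\mathcal G_t,\mu_t\rangle$. It suffices to prove that $\mathcal G_t\le0$, with equality at $\tau_1$, $\tau_4$ and $T$.

We have $a_t\ge0$ on $I_4$ and $a_t\le0$ on $I_5$. At each date of $I_4$, the conditional expectation of $\one_{S=\iota}$ is $\Pi(\iota)$. The price on $I_4$ and the expected price on $I_5$ therefore add up to $4$. Hence $\mathcal G_{\tau_4}=0$, and $\mathcal G_t\le0$ for $t\ge\tau_4$.

Next, $a_t\ge0$ on $I_1$, while $a_t\le0$ on $I_2\cup I_3$ and before $\tau_1$. By \eqref{eq:gram},
$$\sum_{t\in I_1\cup I_2\cup I_3}a_t(x)=6\sum_{t\in I_1}r_t(x)-3\ell=0.$$
Hence $\mathcal G_{\tau_1}=0$, and $\mathcal G_t\le0$ for $t<\tau_4$. The flow is an equilibrium, and Lemma \ref{lem:stab} concludes the proof.
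\end{proof}

\begin{proposition}\label{prop:lower}
There exist $C_0,c,\delta_0,T_1>0$, depending only on $n$, with the following property. Let $T\ge T_1$ and $0<\delta\le\delta_0$, and suppose that distinct points of $\mathcal C$ are at distance at least $C_0d'\delta$. If a memory of width $w$ carries a process $\widehat P$ with $\|\widehat P-P^\star\|\le\delta$, then
$$w\ge c\,|\mathcal C|\,T^{k/2}.$$
\end{proposition}

\begin{proof}
Let $\eta$ be the constant of Theorem \ref{thm:count}, or $\eta=1/2$ if $k=0$. Set $\sigma=\sqrt{10n}\,\delta$ and $C_0=16\sqrt{10n/\eta}$. We work under $\PP_0=\PP(\cdot\mid S=0)$, for which the signals are uniform. Since $\PP_0\le n\PP$ and $T\le10\ell$,
\begin{equation}\label{eq:blockerr}
\E_0\,\frac1\ell\sum_{t\in I_j}|\widehat P_t-P_t^\star|^2\le\sigma^2,\qquad j=3,4.
\end{equation}
Let $V_t=(Z_t,M_t)$, and let $V$ be its value at the last date of $I_2$. On $I_3$, the process $\widehat P$ is a function of $V$. On $I_4$, it is a function of $(V,\iota)$.

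\textit{Step 1. Recovering $\theta$.} By \eqref{eq:gram}, the profiles $(1-s_t(\vartheta))_{t\in I_3}$, $\vartheta\in\mathcal C$, are at mutual root mean square distance at least $C_0\delta/4=4\sigma/\sqrt\eta$. Let $\hat\theta(V)$ be a point of $\mathcal C$ whose profile is closest to $(\widehat P_t)_{t\in I_3}$. By \eqref{eq:blockerr} and Markov's inequality,
\begin{equation}\label{eq:decode}
\PP_0(\hat\theta(V)\ne\theta)\le\eta/4.
\end{equation}
If $k=0$, then $V$ takes at most $w$ values, so $w\ge|\mathcal C|/2$ and the proof is complete. From now on, $k\ge1$.

\textit{Step 2. Recovering the sum of the signals.} For $1\le i\le k$, let $\widetilde\Pi(i)$ be the value of $11-\frac4\ell\sum_{t\in I_4}\widehat P_t$ obtained when $\iota=i$. It is a function of $V$. Since $\iota$ is independent of $(V,\Pi)$, \eqref{eq:blockerr} gives
$$\E_0\sum_{i=1}^k|\widetilde\Pi(i)-\Pi(i)|^2\le16k\sigma^2.$$
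Let $W=\ell^{-1/2}\sum_{t\in I_2}\zeta_t$. By Bayes' formula,
$$\frac{\Pi(i)}{\Pi(0)}=\exp(\alpha_\ell W^i+\beta_\ell),\qquad\alpha_\ell=\sqrt\ell\operatorname{artanh}(\ell^{-1/2})\in[1,2],\quad\beta_\ell=\frac\ell2\log\Big(1-\frac1\ell\Big)\in[-1,0].$$
This formula defines a map $\Sigma_\ell$ on $\R^k$ such that $\Sigma_\ell(W)=(\Pi(1),\dots,\Pi(k))$. On a cube $[-\varrho,\varrho]^k$, all $n$ probabilities are bounded below uniformly in $\ell$. Taking logarithms, we obtain $|y-y'|\le C_\varrho|\Sigma_\ell(y)-\Sigma_\ell(y')|$ on this cube, where $C_\varrho$ depends only on $(\varrho,k)$.

Let $\widehat W(V)$ minimize $|\Sigma_\ell(\cdot)-\widetilde\Pi|$ over the cube. If $W$ lies in the cube, then $|\widehat W-W|\le2C_\varrho|\widetilde\Pi-\Sigma_\ell(W)|$. Otherwise $|W|>\varrho$ and $|\widehat W-W|\le(1+\sqrt k)|W|$. As $\E_0|W|^4\le3k^2$,
\begin{equation}\label{eq:sum}
\E_0|\widehat W(V)-W|^2\le64kC_\varrho^2\sigma^2+\frac{3k^2(1+\sqrt k)^2}{\varrho^2}\le\frac\eta4,
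\end{equation}
provided that we choose first $\varrho$ large and then $\delta_0$ small, both depending only on $n$.

\textit{Step 3. The two requirements multiply.} Call $\vartheta\in\mathcal C$ \emph{good} if
$$\PP_0(\hat\theta(V)\ne\vartheta\mid\theta=\vartheta)\le\eta\qquad\text{and}\qquad\E_0\big[|\widehat W(V)-W|^2\,\big|\,\theta=\vartheta\big]\le\eta.$$
By \eqref{eq:decode} and \eqref{eq:sum}, at least half of the points of $\mathcal C$ are good.

For $t\in I_2$ and $v\in\{-1,1\}^k\times\mathcal M_t$, start the memory from $V_t=v$ and feed it independent uniform signals until the end of $I_2$. Let $A_t(\vartheta)$ be the set of those $v$ for which this produces $\hat\theta(V)=\vartheta$ with probability greater than $1/2$. These sets are disjoint for distinct $\vartheta$, so
\begin{equation}\label{eq:disjoint}
\sum_{\vartheta\in\mathcal C}|A_t(\vartheta)|\le2^kw.
\end{equation}
Under $\PP_0$, the signals after $t$ are independent of $(\theta,V_t)$. For good $\vartheta$, this implies
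$$\PP_0(V_t\notin A_t(\vartheta)\mid\theta=\vartheta)\le2\eta.$$
Given $\theta=\vartheta$, the variable $V_{\tau_2-1}$ is deterministic, and $V_t$ is a function of $(V_{t-1},\zeta_t)$ on $I_2$. If $T_1$ is large enough, Theorem \ref{thm:count} therefore applies to each good $\vartheta$. It shows that the average of $|A_t(\vartheta)|$, over a set of dates which does not depend on $\vartheta$, is at least $c_k\ell^{k/2}$. Averaging \eqref{eq:disjoint} over these dates gives $2^kw\ge\frac12|\mathcal C|c_k(T/10)^{k/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:market}]
An error $\eps$ in the rescaled market is an error $\delta=6\eps$ in the original units. Let $a=(60C_0)^{-2}$ and
$$d'=\min\big(d,\lfloor a^2/(2\eps^2)\rfloor\big).$$
If $\eps_0$ is small and $T\ge\eps^{-2}$, then $\delta\le\delta_0$, $T\ge T_1$ and $1\le d'<T/10\le\ell$.

Let $\mathcal C$ be a maximal subset of $[0,1/2]^{d'}$ with mutual distances at least $\Delta=C_0d'\delta$. The balls of radius $\Delta$ centered in $\mathcal C$ cover the cube, and each has volume at most $(5\Delta/\sqrt{d'})^{d'}$. With $u=1/(d'\eps^2)$, this gives $|\mathcal C|\ge(au)^{d'/2}$. Since $u\ge2/a^2$, we have $(au)^2\ge2u\ge1+u$. Therefore
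$$\log|\mathcal C|\ge h(d',\eps)/4.$$
If $d'<d$, then $d'\ge a^2/(4\eps^2)$, so $h(d',\eps)\ge d'\log2\ge a^2h(d,\eps)/8$. In both cases, Proposition \ref{prop:lower} yields
$$w_{L,n}(T,d,\eps)\ge c\,T^{k/2}\exp\big(a^2h(d,\eps)/32\big).$$
As $h(d,\eps)\ge\log(1+\eps_0^{-2})$, we can absorb the prefactor $c$ by halving the exponent and decreasing $\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(2)]
Take the rescaled market with $d'=1$ and $\mathcal C=\{0\}$. Its noise takes at most $2^k+k+4$ values, and it satisfies Assumption \ref{ass:general} with $L=1$. Let $\eps_1=(\delta_0/6)^2$. A memory which carries an $\eps_1$-equilibrium also carries its price. By Lemma \ref{lem:stab}, this price is within $\delta_0$ of $P^\star$ in the original units. Proposition \ref{prop:lower} gives the result for $T\ge T_1$. For smaller $T$ the statement is trivial, after decreasing $c$.
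\end{proof}

\begin{remark}
The lower bounds concern the worst case over a class of models, and a particular model may need far less. In the numerical example of \cite{dlt}, for instance, the carbon price counts its own upward moves, so the posterior is already a function of $(t,Z_t)$. Note also that the width measures the number of states, and not the cost of computing or storing the maps $\phi_t$.
\end{remark}

\appendix
\section{Adding random signs with finite memory}

Let $\zeta_1,\dots,\zeta_\ell$ be independent and uniform on $\{-1,1\}^k$, and let $W=\ell^{-1/2}\sum_t\zeta_t$. An \emph{automaton} is a process $V$ such that $V_0$ is deterministic and $V_t$ is a function of $(t,V_{t-1},\zeta_t)$. By adding the signals modulo an integer which is a large multiple of $\lceil\sqrt\ell\rceil$, one estimates $W$ with small mean square error using $O(\ell^{k/2})$ states. We show that this order is necessary, even if unlikely states are not counted.

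\begin{theorem}\label{thm:count}
For each $k\ge1$, there exist $\eta,c_k>0$ and a power of two $b$ with the following property. Let $\ell=Jb$ with $J\geq 2$ even, and let $V$ be an automaton. Suppose that
$$\E|\varphi(V_\ell)-W|^2\le\eta\qquad\text{and}\qquad\PP(V_t\notin A_t)\le2\eta,\quad1\le t\le\ell,$$
for some function $\varphi$ and some sets $A_t$. Then
$$\frac2J\sum_{j=J/2}^{J-1}|A_{jb}|\ge c_k\,\ell^{k/2}.$$
\end{theorem}

Let $\gamma_r(x)=(2\pi r)^{-k/2}e^{-|x|^2/(2r)}$ for $r>0$, and $\gamma_r=0$ for $r\le0$. We use the weak type $(1,1)$ inequality for parabolic singular integrals; see \cite{jones,fr} and \cite[Chapter I, \S5]{stein}. It states that, for $f\in C_c^\infty(\R^{1+k})$, $\lambda>0$ and spatial derivatives $\partial_\alpha,\partial_\beta$,
\begin{equation}\label{eq:weak}
\operatorname{Leb}\{(r,x):|\partial_\alpha\partial_\beta(\gamma*f)(r,x)|>\lambda\}\le C_k\|f\|_{L^1}/\lambda,
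\end{equation}
where the convolution is in space and time.

The inequality remains true when $f$ is a finite signed measure supported on $\{1,\dots,J\}\times\R^k$, with its total variation on the right. To see this, truncate and mollify $f$, which does not increase the total variation. The function $\partial_\alpha\partial_\beta\gamma$ is bounded and continuous on $\{|r|\ge r_0\}$ for each $r_0>0$. The convolutions therefore converge at every point with noninteger $r$, and Fatou's lemma applies.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Set $c_0=\frac12(2\pi)^{-k/2}e^{-k}$ and $\eta=\frac{c_0}8\min\big(1,(k^4C_k)^{-1}\big)$.

\textit{Step 1. Gaussian increments.} The central limit theorem holds in the quadratic Wasserstein distance. Hence, for some power of two $b$, the block $(\zeta_1,\dots,\zeta_b)$ can be coupled with a standard Gaussian vector $\xi_1$ so that $\E|b^{-1/2}\sum_{t\le b}\zeta_t-\xi_1|^2\le\eta$. Use independent copies of this coupling for the $J$ blocks, and set
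$$\Xi_j=\xi_1+\dots+\xi_j,\qquad q_j=\E[\Xi_j\mid V_{jb}],\qquad q'_j=q_{j-1}+\xi_j,\qquad e_j=q'_j-q_j,$$
with $q_0=0$. The coupling errors are independent and centered, so $\E|\Xi_J-\sqrt J\,W|^2\le\eta J$. Consequently,
$$\E|\Xi_J-q_J|^2\le\E|\Xi_J-\sqrt J\varphi(V_\ell)|^2\le4\eta J.$$
The variable $q'_j$ is the conditional expectation of $\Xi_j$ given $V_{(j-1)b}$, the $j$-th block and $\xi_j$. These determine $V_{jb}$. It follows that $\E[e_j\mid V_{jb}]=0$ and
$$\E|\Xi_j-q_j|^2=\E|\Xi_j-q_j'|^2+\E|e_j|^2=\E|\Xi_{j-1}-q_{j-1}|^2+\E|e_j|^2.$$
Thus $\sum_{j\le J}\E|e_j|^2\le4\eta J$.

\textit{Step 2. Comparison with the heat kernel.} Let $\psi$ be smooth with bounded derivatives. In Taylor's formula at $q_j$, the first order term has mean zero, so
\begin{equation}\label{eq:taylor}
\E\psi(q'_j)-\E\psi(q_j)=\sum_{\alpha,\beta}\int\partial_\alpha\partial_\beta\psi\,d\nu_j^{\alpha\beta},
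\end{equation}
where the signed measures $\nu_j^{\alpha\beta}$ are defined by
$$\nu_j^{\alpha\beta}(O)=\E\int_0^1(1-s)\,e_j^\alpha e_j^\beta\,\one_O(q_j+se_j)\,ds.$$
For each $(\alpha,\beta)$, their total variations add up to at most $2\eta J$.

For $j<r<j+1$ and $0\le j<J$, define $u(r,x)=\E\gamma_{r-j}(x-q_j)$. Since $\xi_i$ is independent of $q_{i-1}$, we have $\E\gamma_{r-i}(x-q'_i)=\E\gamma_{r-i+1}(x-q_{i-1})$ for $1\le i\le j$. Telescoping and using \eqref{eq:taylor},
\begin{align*}
\gamma_r(x)-u(r,x)&=\sum_{i=1}^j\big(\E\gamma_{r-i}(x-q'_i)-\E\gamma_{r-i}(x-q_i)\big)\\
&=\sum_{\alpha,\beta}\sum_{i=1}^j\int\partial_\alpha\partial_\beta\gamma_{r-i}(x-y)\,\nu_i^{\alpha\beta}(dy).
\end{align*}
Let $\lambda=c_0J^{-k/2}$. Apply \eqref{eq:weak} at level $\lambda/k^2$ to each of the $k^2$ measures $\sum_i\delta_i\otimes\nu_i^{\alpha\beta}$. This gives
$$\operatorname{Leb}\{(r,x)\in(0,J)\times\R^k:|\gamma_r(x)-u(r,x)|>\lambda\}\le\frac{2k^4C_k\eta J}\lambda\le\frac14J^{1+k/2}.$$
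The box $(J/2,J)\times[0,\sqrt J]^k$ has volume $\frac12J^{1+k/2}$, and $\gamma\ge2\lambda$ on it. Hence $u\ge\lambda$ on at least half of the box, and
\begin{equation}\label{eq:spread}
\int_{J/2}^J\int_{\R^k}\min(u,\lambda)\,dx\,dr\ge\frac{c_0J}4.
\end{equation}

\textit{Step 3. Counting the states.} For $j<r<j+1$, the function $u(r,\cdot)$ is a mixture of translates of $\gamma_{r-j}$, with weights $p_v=\PP(V_{jb}=v)$. The map $y\mapsto\min(y,\lambda)$ is subadditive on $\R_+$, and it is bounded both by $y$ and by $\sqrt{\lambda y}$. Moreover, $\int\sqrt{\gamma_s}\,dx=(8\pi s)^{k/4}$. Therefore
$$\int\min(u,\lambda)\,dx\le\sum_{v\notin A_{jb}}p_v+(8\pi)^{k/4}\sum_{v\in A_{jb}}\sqrt{\lambda p_v}\le2\eta+(8\pi)^{k/4}\sqrt{\lambda|A_{jb}|}.$$
Insert this in \eqref{eq:spread}, and use $2\eta\le c_0/4$ and the concavity of the square root. We obtain
$$\frac{c_0}4\le(8\pi)^{k/4}\Big(\lambda\,\frac2J\sum_{j=J/2}^{J-1}|A_{jb}|\Big)^{1/2}.$$
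Since $\lambda=c_0(b/\ell)^{k/2}$, this is the claim with $c_k=c_0(8\pi b)^{-k/2}/16$.
\end{proof}

\end{document}
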